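# Relayed Gradient Tracking over Sporadic Directed Graphs: Decentralized Learning Can Be Polynomially Faster than Any Server

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized federated learning (DFL) does without a server. Yet on reliable networks with heterogeneous data, the known optimal rates can be attained by electing one client as a server. We prove that this principle fails on directed graphs with sporadic links. We construct networks of $m$ clients on which the optimal number of rounds to find an $\epsilon$-stationary point with $s$ servers is $\Theta((1+m^{1/18}/s)L\Delta/\epsilon^2)$. Our serverless method, *Relayed Gradient Tracking* (`Relay-GT`), is therefore as fast there as gradient descent on pooled data. Every single-server method is polynomially slower, even with optimal placement, local steps and unlimited bandwidth. We also bound the complexity of every sporadic digraph, for arbitrary computation and link probabilities. A server never loses more than a factor $\tilde O(\sqrt m)$. If link probabilities are bounded below, a server is optimal up to logarithms, and we determine the optimal rate to that precision.

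## 1. Introduction

Federated learning (FL) passes all collaboration through a server, while DFL lets clients build directly on each other's work. Lian et al. (2017) asked whether the second architecture can be faster, and showed that it can relieve congestion at the server. Complexity theory has since suggested that there is no further advantage. A peer-to-peer network can elect a root and route everything through it, and such methods match the lower bounds for heterogeneous data (Scaman et al., 2017; Lu & De Sa, 2021; Tyurin & Richtárik, 2024).

Those lower bounds concern deterministic links. Zehtabi et al. (2026) study a model in which links are both directed and sporadic: every link and every processor is available with its own probability. Their analysis of `Spod-GT` needs all link probabilities to exceed a threshold of at least $1/2$, and it gives no lower bound. This leads to our question:

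> *On a directed network with sporadic resources and heterogeneous data, can peer-to-peer learning need fewer rounds than the best server placed in the same network?*

A negative answer looks plausible. Suppose the model is passed from leader to leader. Each leader must consult a representative sample of the same clients. These shared clients seem to offer a route back to the first leader, which could then act as a server. We show that no fast route back need exist.

**Contributions.**

- We separate DFL from server-based FL by a polynomial factor in rounds. The bounds are tight up to constants for every number of servers (Theorem 4.11).
- We show that link randomness is essential to the speedup. It disappears if a typical realization of the links is fixed before the losses are chosen. Worst-case results for time-varying graphs therefore cannot detect it.
- We give upper and lower bounds for every sporadic digraph, with no probability threshold and no assumption on gradient diversity (Theorem 4.12). They match up to logarithms whenever link probabilities are at least $1/2$.

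## 2. Related Work

Table 1 compares what is known about servers under heterogeneous data.

| Work | Links | Conclusion |
|---|---|---|
| Scaman et al. (2017); Lu & De Sa (2021) | reliable | a root attains the diameter bound |
| Tyurin & Richtárik (2024) | directed, bounded delays | a pivot is optimal |
| Tyurin (2026) | symmetric, limited bandwidth | all-reduce through a pivot is optimal |
| Zehtabi et al. (2026) | directed, sporadic | upper bound only |
| **This paper** | **directed, sporadic** | **every server can be polynomially suboptimal** |

*Table 1. Tyurin & Richtárik (2024) and Tyurin (2026) assume only that the global loss is smooth. Like Zehtabi et al., we assume that each local loss is smooth.*

**Directed and Time-Varying Graphs.** Liang et al. (2025) and Huang & Yuan (2022) obtain optimal rates over classes of mixing matrices. Wang et al. (2026) show that Push-Pull can lose linear speedup on periodic digraphs. We instead compare two architectures on one network.

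**Tokens and Variance Reduction.** Passing one model between clients is a classical idea (Johansson et al., 2009; Hendrikx, 2023). Our tracker is a nested variance-reduced estimator (Fang et al., 2018; Zhou et al., 2018), arranged in a binary tree as in Arora et al. (2023). The new element is a network in which the token can sample every part of the data but cannot quickly return. The idea comes from the set-pair systems of Bollobás (1965).

**Lower Bounds.** We split a zero-chain (Carmon et al., 2020) between clients, following Arjevani & Shamir (2015). Peng et al. (2026) proved the $\sqrt m$ lower bound for individually smooth finite sums by spreading each stage over all components. Lemma A.2 is an elementary zero-respecting analogue that allows arbitrary owners. Appendix E uses region growing (Leighton & Rao, 1999).

## 3. Methodology

### 3.1 Problem Formulation

The clients $\mathcal M=\{1,\dots,m\}$, with $m\ge2$, are the vertices of a digraph $\mathcal G$. They start at $0$ and minimize $F=\frac1m\sum_iF_i$ on a Euclidean space of arbitrary finite dimension. Some client must output a point $\hat x$ with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

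Round $k\ge1$ has two phases. First, each client with $v_i^{(k)}=1$ is *active* and may evaluate one mini-batch gradient $g_i(x)$. Second, each link $e$ with $\hat v_e^{(k)}=1$ *fires* and carries a message of any size. The graph and all problem parameters are known.

A *journey* is a directed walk whose links fire in strictly increasing rounds. We write $(i,k)\preceq(j,k')$ if $k\le k'$ and some journey, possibly empty, leads from $i$ to $j$ during rounds $k,\dots,k'-1$.

Throughout, $c$ and $C$ denote positive absolute constants, and $\log=\log_2$.

### 3.2 Relayed Gradient Tracking

A token carries the model $x^{(r)}$ and the tracker $y^{(r)}$. It uses two network operations.

- A *full pass* at $x$ returns $\frac1m\sum_ig_i(x)$.
- A *probe* at $(x,x')$ returns $\sum_iw_i(g_i(x)-g_i(x'))$. The weights $w_i$ are random, and vanish for clients that do not answer in time.

Fix an integer $J\ge0$. If $2^J$ divides $r$, then $y^{(r)}$ is a full pass at $x^{(r)}$. Otherwise, let $2^\ell$ be the largest power of two dividing $r$, and use a *level-$\ell$* probe:

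$$y^{(r)}=y^{(r-2^\ell)}+\sum_iw_i\big(g_i(x^{(r)})-g_i(x^{(r-2^\ell)})\big).\tag{1}$$

In both cases,

$$x^{(r+1)}=x^{(r)}-\eta\,y^{(r)}/\|y^{(r)}\|,\tag{2}$$

with no move if $y^{(r)}=0$. The output is uniform among $x^{(0)},\dots,x^{(R-1)}$.

### 3.3 The Relay Network

Let $d$ be a sufficiently large multiple of $18$, and put

$$M=2^d,\qquad N=2^{d/18},\qquad q=d^4/\sqrt M.$$

Let $S_1,\dots,S_N\subset\{1,\dots,d\}$ be the sets of size $d/2$ given by Lemma A.1.

There are $M$ *workers*, indexed by $\{0,1\}^d$. For each *stage* $a=1,\dots,N$ we partition them in two ways. A *row* is a class of workers that agree on $S_a$. A *column* is a class of workers that agree outside $S_a$. Each stage has $\sqrt M$ rows and $\sqrt M$ columns, and each of these has its own *relay* client. There are also *hubs* $h_0,\dots,h_N$ and *line clients* $z_1,\dots,z_N$. Clients outside the line are called *inner*.

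The links are as follows.

- *Gates* fire with probability $q$. They lead from $h_{a-1}$ to each row relay of stage $a$, and from each column relay of stage $a$ to $h_a$.
- Reliable links lead from each row relay to its workers, from each worker to its column relays, and from $h_{a-1}$ to $h_a$.
- The line $z_1\to\dots\to z_N$ is reliable. Every inner client has a reliable link to $z_1$ and one from $z_N$.

Every client holds a loss and is always active. The graph is strongly connected, and $m=M+2N\sqrt M+2N+1\le2M$.

**Insights for the Construction.** Within a stage, a random row and a random column meet in exactly one worker, which is uniformly distributed. Thus $h_{a-1}$ can put a question to a random worker, and $h_a$ hears the answer. But a row of a later stage and a column of an earlier stage prescribe many of the same bits, so they rarely meet. All hubs sample the same population, while information almost always moves forward. The line provides a slow way back, which the token needs only once every $\Theta(N)$ steps.

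## 4. Convergence Analysis

We give assumptions and definitions first, followed by four propositions and the main theorems. Supporting lemmas and all proofs are in the appendices.

### 4.1 Assumptions and Immediate Implications

**Assumption 4.1 (Smooth Losses).** Each $\nabla F_i$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.

**Assumption 4.2 (Mini-Batches).** Each evaluation of $g_i(x)$ uses fresh independent samples and is unbiased. Its variance is at most $\sigma^2$, where $\sigma\le\epsilon/40$.

Batches of this size isolate the cost of the network. The vanishing-gap corollary of Zehtabi et al. also takes variance of order $\epsilon^2$. Our lower bounds hold even with exact gradients.

**Assumption 4.3 (Sporadic Digraph).** The graph $\mathcal G$ is strongly connected. All indicators $v_i^{(k)}$ and $\hat v_e^{(k)}$ are independent Bernoulli variables with means $p_i,\hat p_e\in(0,1]$.

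Let $\delta(i,j)$ be the expected number of rounds for a message flooded from $i$ to reach $j$, with $\delta(i,i)=0$. Restarting the flood shows two facts. First, $\delta$ satisfies the triangle inequality. Second,

$$\delta(i,j)>2W\ \Longrightarrow\ \Pr(\text{a journey leads from $i$ to $j$ within $W$ rounds})<\tfrac12.\tag{3}$$

We define

$$H=\frac1{m^2}\sum_{i,j}\delta(i,j)\ge\frac12,\qquad P=\frac1m\Big(\sum_ip_i^{-2}\Big)^{1/2},\qquad \hat p_{\min}=\min_e\hat p_e.$$

### 4.2 Definitions

As in Lu & De Sa (2021) and Tyurin & Richtárik (2024), all algorithms are zero-respecting. They may be randomized.

**Definition 4.4 (Algorithms and Servers).** An algorithm is *zero-respecting* if each nonzero coordinate of a point queried by client $j$ in round $k'$ is nonzero in a gradient obtained at some $(i,k)\preceq(j,k')$ with $k<k'$. Each nonzero coordinate of the output must also have appeared in a gradient.

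It *uses $s$ servers* if there is a set $\mathcal C$ of at most $s$ clients such that $(i,k)$ can always be chosen with

$$i=j\qquad\text{or}\qquad(i,k)\preceq(h,k'')\preceq(j,k')\ \text{ for some }h\in\mathcal C\text{ and some }k''.$$

In words, a client computes with another client's information only after it has passed through a server. Local steps, control variates, multi-hop routing and in-network aggregation are all allowed. The set $\mathcal C$ may be random. The case $s=1$ is FL, and $s=m$ imposes no restriction.

**Definition 4.5 (Slowdown).** Let $K_s(\epsilon)$ be the infimum of the worst-case expected number of rounds, over algorithms with $s$ servers that reach accuracy $\epsilon$ on every instance. Set

$$\Lambda_s=\limsup_{\epsilon\to0}\frac{K_s(\epsilon)}{L\Delta/\epsilon^2},\qquad\Lambda=\Lambda_m.$$

The proofs give each bound on $\Lambda_s$ for all sufficiently small $\epsilon$.

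**Definition 4.6 (Probe Accuracy).** A probe has *accuracy $\alpha$* if its weights depend only on the indicators of its own rounds, and

$$\mathbb E\Big\|\sum_i\Big(w_i-\frac1m\Big)u_i\Big\|\le\alpha U$$

for every random family $(u_i)$ that is independent of those indicators and satisfies $\mathbb E\|u_i\|^2\le U^2$ for all $i$.

### 4.3 Propositions

The first proposition reduces optimization to the design of probes.

**Proposition 4.7 (Tracking).** *Let $J\le3\sqrt m$. Suppose a full pass takes at most $D_*$ rounds in expectation. For $0\le\ell<J$, suppose the level-$\ell$ probe takes at most $D_\ell$ rounds and has accuracy $2^{-\ell}/J$. Take $\eta=\epsilon/(10L)$ and $R=\lceil40L\Delta/\epsilon^2\rceil$. Then `Relay-GT` reaches accuracy $\epsilon$, and its expected number of rounds is at most*

$$D_*+R\Big(2^{-J}D_*+\sum_{\ell<J}2^{-\ell}D_\ell\Big).\tag{4}$$

*Proof.* See Appendix C.1.

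Constant slowdown thus calls for probes whose error falls inversely with their duration. The relay network achieves this by running many stages at once.

**Proposition 4.8 (Moving Probes).** *On the relay network, let the token be at $h_a$, and let $1\le\tau\le N-a$. There is a probe of accuracy $3/(d^2\tau)$ that takes at most $6\tau$ rounds and leaves the token at $h_{a+\tau}$.*

*Proof.* See Appendix C.2.

**Proposition 4.9 (No Fast Return).** *On the relay network, consider the links between inner clients that fire at least once during $N$ given consecutive rounds. With probability at least $1/2$, they form an acyclic digraph.*

*Proof.* See Appendix C.3.

**Proposition 4.10 (Server Probes).** *Every network has a client $h$ that can perform a full pass in at most $2m^2(H+P)$ expected rounds. For every integer $\tau\ge1$, the same client can perform a probe of accuracy $2(H+P)/\tau$ in $4\tau$ rounds.*

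*Proof.* See Appendix C.4.

### 4.4 Main Theorems

**Theorem 4.11 (Separation).** *The relay networks have the following properties.*

*(i) For every $1\le s\le m$,*

$$\Lambda_s=\Theta\Big(1+\frac{m^{1/18}}s\Big).$$

*In particular, $\Lambda=\Theta(1)$ and $\Lambda_1=\Theta(m^{1/18})$.*

*(ii) For almost every realization of the link indicators, the deterministic time-varying network obtained by fixing that realization has $\Lambda=\Theta(m^{1/18})$.*

*Proof.* See Appendix D.

Without a server, `Relay-GT` takes $O(L\Delta/\epsilon^2+m^{1/18})$ rounds on these networks. It needs no acknowledgements, and each message holds $O(\log m)$ vectors. The lower bound allows messages of any size, so congestion plays no part in the separation.

The second theorem shows how large such a gap can be and where it can occur.

**Theorem 4.12 (Every Sporadic Digraph).** *Let Assumptions 4.1–4.3 hold, and put $\Xi=\min\{\sqrt m,\ (\log m)/\hat p_{\min}\}$. Then*

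$$c\Big(1+\frac P{\sqrt{\log m}}+\frac H\Xi\Big)\le\Lambda\le\Lambda_1\le C(H+P)\log^2m.$$

*Proof.* See Appendix E.

Since $\Xi\ge\sqrt{\log m}$, we obtain the following.

**Corollary 4.13 (Price of a Server).** *Every network satisfies $\Lambda_1/\Lambda\le C\,\Xi\log^2m$. If $\hat p_{\min}\ge1/2$, then for arbitrary $p_i$, both $\Lambda$ and $\Lambda_1$ equal*

$$\frac1{m^2}\sum_{i,j}\operatorname{dist}(i,j)+\frac1m\Big(\sum_ip_i^{-2}\Big)^{1/2}$$

*up to factors polylogarithmic in $m$. Here $\operatorname{dist}$ is the directed hop distance.*

Directed links and sporadic computation alone therefore cannot produce a polynomial gap. The gap requires rarely firing links, which lie below the threshold in the analysis of `Spod-GT`.

## 5. Conclusion

On sporadic directed networks, decentralization can save a polynomial factor in rounds over every server. The worst-case factor lies between $\Omega(m^{1/18})$ and $\tilde O(m^{1/2})$, and we have not determined its exponent.

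The separating networks are purpose-built, and the proof needs extremely large $m$, so we make no claim about deployed systems. The lower bounds concern zero-respecting algorithms, and the upper bounds use large batches. Whether a polynomial gap exists for symmetric link probabilities remains open.

## Appendix A. Intermediary Lemmas

**Lemma A.1 (Set System).** *For even $d$ and any $N$, there are sets $S_1,\dots,S_N\subset\{1,\dots,d\}$ of size $d/2$ such that*

$$\sum_{a<b}2^{-|S_b\setminus S_a|}\le N^2(d+1)2^{-0.228d}.$$

All our lower bounds use one family of instances. A *chain* consists of blocks $t=1,2,\dots$, where block $t$ has coordinates $(t,1),\dots,(t,n_t)$. Coordinate $(t,j)$ has a nonempty set of *owners* $A_{t,j}\subseteq\mathcal M$. Within a block, these sets are disjoint. The chain has *weight* $\omega>0$ if $\sqrt{n_t}\,|A_{t,j}|\ge\omega$ for all $t,j$. Disjointness gives $\omega\le m$.

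**Lemma A.2 (Hard Instance).** *There is an absolute constant $c_0>0$ with the following property. Given a chain of weight $\omega$ and an integer $1\le T\le c_0\omega L\Delta/(m\epsilon^2)$, there are losses on the first $T$ blocks that satisfy Assumption 4.1 and:*

*(i) $\|\nabla F(x)\|\ge4\epsilon$ whenever block $T$ of $x$ is zero.*

*(ii) If $x_{t,j}=0$ and $\partial_{t,j}F_i(x)\ne0$, then $i\in A_{t,j}$. If also $t>1$, then more than $\frac{15}{16}n_{t-1}$ coordinates of block $t-1$ of $x$ are nonzero.*

We use these losses with exact gradients. A query with $x_{t,j}=0$ and $\partial_{t,j}F_i(x)\neq0$ is a *discovery* of $(t,j)$. Let $\theta_t$ be the first round with a discovery in block $t$, or $\infty$ if there is none.

By induction on rounds, every gradient with a nonzero coordinate $(t,j)$ is preceded, in the order $\preceq$, by a discovery of $(t,j)$. Together with (ii), this gives:

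**(★)** Every discovery in block $t+1$ is $\preceq$-preceded, in strictly earlier rounds, by discoveries of more than $15/16$ of the coordinates of block $t$.

In particular, the finite values of $\theta_t$ increase strictly. By (i) and Markov's inequality, a correct algorithm runs until round $\theta_T$ with probability at least $3/4$. Hence

$$\Pr(\theta_T<K)\le\tfrac14\ \Longrightarrow\ \mathbb E[\text{number of rounds}]\ge K/2.\tag{5}$$

**Lemma A.3 (Blocked Intervals).** *Fix $s$ and a chain of weight $\omega$. Declare some intervals of rounds "blocked", by a shift-invariant rule that depends only on the interval's length and indicators, and that passes to subintervals. Suppose that:*

- *an interval of $W\ge1$ rounds is blocked with probability at least $1/8$;*
- *for every $T$ and every algorithm with $s$ servers, a blocked interval contains at most $\kappa\ge1$ of the times $\theta_t$.*

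*Then $\Lambda_s\ge c\,\omega W/(m\kappa)$.*

## Appendix B. Proofs of Intermediary Lemmas

### B.1 Proof of Lemma A.1

Choose the sets independently and uniformly. Sets of equal size satisfy $|S'\setminus S|=|S'\triangle S|/2$, and $\binom d{d/2}\ge2^d/(d+1)$. Extending the sum to all subsets $S'$ gives

$$\mathbb E\big[2^{-|S_b\setminus S_a|}\,\big|\,S_a\big]\le\frac{d+1}{2^d}\sum_{S'}2^{-|S'\triangle S_a|/2}=(d+1)\Big(\frac{1+2^{-1/2}}2\Big)^d.$$

The base is less than $2^{-0.228}$. Sum over pairs, and take an outcome no larger than the mean. ∎

### B.2 Proof of Lemma A.2

Fix a nondecreasing $C^2$ function $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define

$$\phi_t=\frac1{n_t}\sum_j\chi(\sqrt{n_t}\,x_{t,j}),\qquad\psi_t=\frac1{n_t}\sum_j\big(1+\tanh(\sqrt{n_t}\,x_{t,j})\big).$$

Put $\gamma_0=1$ and $\gamma_t=\chi(32\phi_t-30)$. With $t$ ranging over $1,\dots,T$, let

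$$G=\tfrac12\|\min(x,0)\|^2-\sum_t\gamma_{t-1}\psi_t,\qquad Q_i=-\sum_{(t,j):\,i\in A_{t,j}}\frac{\gamma_{t-1}\tanh x_{t,j}}{\sqrt{n_t}\,|A_{t,j}|},$$

$$f_i=G+mQ_i-\sum_{i'}Q_{i'}.$$

The average of the $f_i$ is $G$, and $G(0)-\inf G\le2T$.

*Smoothness.* The functions $\phi_t$ and $\psi_t$ are bounded. Their partial derivatives are $O(n_t^{-1/2})$, so their gradients have norm $O(1)$. Their Hessians are diagonal with entries $O(1)$. Hence $\gamma_{t-1}\psi_t$ and $\gamma_{t-1}\tanh x_{t,j}$ have Hessians of norm $O(1)$.

Each such term involves only blocks $t-1$ and $t$, and $Q_i$ has at most one term for each $t$. Splitting the sums by the parity of $t$ shows that $G$ is $O(1)$-smooth and $Q_i$ is $O(1/\omega)$-smooth. Thus $f_i$ is $(C_0m/\omega)$-smooth for an absolute constant $C_0$.

*Large gradient.* Suppose block $T$ is zero. Let $t$ be the first index with $\phi_t<31/32$. Then $\gamma_{t-1}=1$, and more than $n_t/32$ indices $j$ satisfy $u:=\sqrt{n_t}\,x_{t,j}<1$. Every term of $G$ is nonincreasing in every coordinate. So for these $j$,

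$$-\partial_{t,j}G\ge\frac{\max(-u,0)+\operatorname{sech}^2u}{\sqrt{n_t}}\ge\frac{0.4}{\sqrt{n_t}}.$$

Therefore $\|\nabla G\|\ge0.4/\sqrt{32}>1/15$.

*Ownership.* Suppose $x_{t,j}=0$. Since $\chi'(0)=0$, we have $\partial_{t,j}\gamma_t=0$. Both $G$ and $\sum_{i'}Q_{i'}$ then have partial derivative $-\gamma_{t-1}/\sqrt{n_t}$ in this coordinate, so

$$\partial_{t,j}f_i=-\frac{m\,\gamma_{t-1}\mathbf 1[i\in A_{t,j}]}{\sqrt{n_t}\,|A_{t,j}|}.$$

For $t>1$, the condition $\gamma_{t-1}\ne0$ forces $\phi_{t-1}>15/16$. The fraction of nonzero coordinates in block $t-1$ is at least $\phi_{t-1}$, which proves (ii).

*Scaling.* Set $F_i(x)=60\epsilon\mu f_i(x/\mu)$, where $\mu=60C_0m\epsilon/(\omega L)$. These losses are $L$-smooth and satisfy (i) and (ii). The initial gap is at most $120\epsilon\mu T$, which is at most $\Delta$ for $c_0=1/(7200C_0)$. ∎

### B.3 Proof of Lemma A.3

Cut time into consecutive windows. End a window after $W$ rounds, or earlier as soon as it is not blocked. The window lengths are i.i.d. with mean at least $W/8$.

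Without its last round, a window is blocked or empty. It therefore contains at most $\kappa+1$ of the times $\theta_t$. Hence $\theta_T$ exceeds the total length of the first $\lfloor(T-1)/(\kappa+1)\rfloor$ windows.

Take the largest $T$ allowed by Lemma A.2, and let $\epsilon\to0$. By the law of large numbers, this total is at least $WT/(20\kappa)$ with probability tending to one. The windows do not depend on the algorithm, so (5) completes the proof. ∎

## Appendix C. Proofs of Propositions

### C.1 Proof of Proposition 4.7

Let $e^{(r)}=y^{(r)}-\nabla F(x^{(r)})$. For a level-$\ell$ probe, define

$$u_i=g_i(x^{(r)})-g_i(x^{(r-2^\ell)})$$

for every client, drawing fictitious samples for clients that do not compute. These vectors are independent of the probe's indicators. The two points are at distance at most $2^\ell\eta$, so Definition 4.6 applies with $U=2^\ell L\eta+2\sigma$.

The noise is independent across clients. Thus $\frac1m\sum_iu_i$ is within $2\sigma/\sqrt m$ of the true gradient difference in expected norm. By (1),

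$$\mathbb E\|e^{(r)}\|\le\mathbb E\|e^{(r-2^\ell)}\|+\frac{L\eta+2\sigma}J+\frac{2\sigma}{\sqrt m}.$$

Each use of this inequality removes the lowest nonzero binary digit of $r$. After at most $J$ uses we reach a full pass, whose expected error is at most $\sigma$. Since $J\le3\sqrt m$, we get $\mathbb E\|e^{(r)}\|\le L\eta+9\sigma$.

We now use the standard argument for normalized steps (Cutkosky & Mehta, 2020). For $y\ne0$,

$$\langle\nabla F,y/\|y\|\rangle\ge\|y\|-\|e\|\ge\|\nabla F\|-2\|e\|.$$

Smoothness and (2) then give

$$F(x^{(r+1)})\le F(x^{(r)})-\eta\|\nabla F(x^{(r)})\|+2\eta\|e^{(r)}\|+L\eta^2/2.$$

This also holds when $y^{(r)}=0$. Summing over $r<R$,

$$\mathbb E\|\nabla F(\hat x)\|\le\frac\Delta{\eta R}+\frac52L\eta+18\sigma\le(0.25+0.25+0.45)\epsilon.$$

There are at most $1+2^{-J}R$ full passes and at most $2^{-\ell}R$ probes of level $\ell$. This gives (4). ∎

### C.2 Proof of Proposition 4.8

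The probe uses stages $b=a+1,\dots,a+\tau$ and has five phases.

1. In $\tau-1$ rounds, pass $(x,x')$ along the hubs $h_a,\dots,h_{a+\tau-1}$.
2. For $\tau$ rounds, these hubs transmit the pair on their outgoing gates.
3. In three rounds, the row relays that heard forward the pair, and their workers evaluate both gradients. Each worker sends its difference to its column relay in every stage from which it heard.
4. For $\tau$ rounds, the column relays transmit their sums on their gates. Hubs discard duplicates.
5. In $\tau$ rounds, the token moves to $h_{a+\tau}$ and collects the sums.

This takes $4\tau+2\le6\tau$ rounds.

A gate fires during a phase of length $\tau$ with probability $\rho=1-(1-q)^\tau$. Since $qN\le1$, we have $\rho\sqrt M\ge d^4\tau/2\ge1$. Let $I_{b,i}$ indicate that, in stage $b$, the row gate of worker $i$ fired in phase 2 and its column gate fired in phase 4. Dividing the collected total by $\tau m\rho^2$ gives the weights

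$$w_i=\frac1{\tau m}\sum_b\frac{I_{b,i}}{\rho^2}.$$

Workers have $\mathbb Ew_i=1/m$. All other clients have $w_i=0$.

Different stages are independent. Within a stage, the covariance of $I_{b,i}/\rho^2$ and $I_{b,j}/\rho^2$ is $\rho^{-2}-1$ if $i=j$. It is $\rho^{-1}-1$ if $i\ne j$ share a row or a column, and zero otherwise. These covariances are nonnegative, and their sum over $i,j$ is at most

$$M\Big(\frac1{\rho^2}+\frac{2\sqrt M}\rho\Big)\le\frac{3M^2}{\rho\sqrt M}\le\frac{6M^2}{d^4\tau}.$$

Since $|\mathbb E\langle u_i,u_j\rangle|\le U^2$,

$$\mathbb E\Big\|\sum_{\text{workers }i}\Big(w_i-\frac1m\Big)u_i\Big\|^2\le\frac{6U^2}{d^4\tau^2}.$$

The remaining clients add at most $U(m-M)/m\le3NU/\sqrt M$ to the expected norm. For large $d$, this is at most $U/(2d^2\tau)$. Finally, $\sqrt6+\frac12<3$. ∎

### C.3 Proof of Proposition 4.9

A *collision* is a row of stage $b$ and a column of stage $a<b$ that share a worker, and whose gates both fire in the interval.

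Such a row and column share a worker exactly when their prescribed bits agree on $S_b\setminus S_a$. This holds for $M2^{-|S_b\setminus S_a|}$ pairs. By Lemma A.1, the probability of a collision is at most

$$(Nq)^2M\sum_{a<b}2^{-|S_b\setminus S_a|}\le d^8(d+1)\,2^{(4/18-0.228)d}.$$

This tends to zero as $d\to\infty$.

Suppose there is no collision. Without the hubs, inner links go only from row relays to workers and from workers to column relays. So every cycle contains a hub.

A walk from $h_{b-1}$ to the next hub either takes the direct link to $h_b$, or passes through a row of stage $b$ and a column of some stage $a$. In the second case it arrives at $h_a$, and $a\ge b$ because there is no collision. Hub indices thus increase strictly, and no cycle exists. ∎

### C.4 Proof of Proposition 4.10

By averaging, some client $h$ satisfies $\frac1m\sum_i(\delta(h,i)+\delta(i,h))\le2H$.

In a full pass, $h$ floods $x$. Each client computes at its next opportunity and floods its answer. Bounding the largest completion time by the sum, the expected duration is at most

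$$2mH+\sum_ip_i^{-1}\le2mH+m^{3/2}P\le 2m^2(H+P).$$

A probe has four phases of $\tau$ rounds: flood $(x,x')$, compute at $x$, compute at $x'$, and flood the differences. Let $\xi_i$ indicate that there are journeys from $h$ to $i$ in phase 1 and from $i$ to $h$ in phase 4. Let $\zeta_i$ indicate that $i$ is active at least once in each of phases 2 and 3. Put

$$\pi_i=\mathbb E\zeta_i=(1-(1-p_i)^\tau)^2,\qquad w_i=\frac{\xi_i\zeta_i}{m\pi_i}.$$

The error is

$$\frac1m\sum_i(\xi_i-1)u_i+\frac1m\sum_i\xi_i\Big(\frac{\zeta_i}{\pi_i}-1\Big)u_i.$$

By Markov's inequality, $\Pr(\xi_i=0)\le(\delta(h,i)+\delta(i,h))/\tau$. So the first term has expected norm at most $2HU/\tau$.

The $\zeta_i$ are independent of each other and of $(\xi,u)$. So the second term has mean square at most $U^2m^{-2}\sum_i(\pi_i^{-1}-1)$. With $\beta=p_i\tau$,

$$\pi_i^{-1}-1\le\frac{2e^\beta-1}{(e^\beta-1)^2}\le\frac2{(2\sinh(\beta/2))^2}\le\frac2{\beta^2}.$$

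Its expected norm is therefore at most $\sqrt2PU/\tau$. ∎

## Appendix D. Proof of Theorem 4.11

Recall that $N=\Theta(m^{1/18})$.

**Upper bound in (i).** A full pass sends $x$ through the line to all clients. It then sums their gradients through the line to $h_0$, which takes the token. Thus $D_*=2N+2$.

If $s=1$, take $J=0$. Otherwise take the largest $J$ with $2^{J+1}\le\min(s,N)$. In both cases $2^J\ge\min(s,N)/4$ and $J\le d/18$. When $J=0$ there are no probes, and only $h_0$ holds the token.

When $J\ge1$, use Proposition 4.8 with $\tau_\ell=\lceil2^\ell/J\rceil$ at level $\ell$. The accuracy is at most $3J2^{-\ell}/d^2\le2^{-\ell}/J$. Between full passes the token advances by

$$\sum_{\ell<J}2^{J-1-\ell}\tau_\ell\le2^{J-1}+2^J-1<\min(s,N).$$

So it never runs out of stages, and it visits at most $s$ hubs. Every query point is issued by the token's holder, so these hubs are servers in the sense of Definition 4.4. The bracket in (4) is at most

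$$\frac{4(2N+2)}{\min(s,N)}+6\sum_{\ell<J}\Big(\frac1J+2^{-\ell}\Big)=O(1+N/s).$$

**Lower bound in (i).** Use blocks of one coordinate, owned alternately by two disjoint halves of the workers. The weight is $M/2\ge m/4$. Since $\theta_T\ge T$, (5) gives $\Lambda_s\ge c$.

Call an interval blocked if it has at most $N$ rounds and the inner links that fire in it form an acyclic digraph. By Proposition 4.9, an interval of $N$ rounds is blocked with probability at least $1/2$. We claim that a blocked interval contains at most $2s+1$ of the times $\theta_t$.

Consider any discovery in block $t+1$, made by a worker $j$. Its query has coordinate $t$ nonzero. Look at the first query of $j$ with that property. Since $j$ does not own block $t$, Lemma A.2(ii) shows that its earlier gradients all vanish in coordinate $t$. By Definition 4.4, this coordinate reached $j$ through a server. Hence some discovery in block $t$ is joined to the given discovery by a journey that contains a server, possibly as an endpoint.

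Now suppose $\theta_t,\dots,\theta_{t+n}$ lie in a blocked interval. Apply the previous paragraph repeatedly, starting from a discovery in block $t+n$ at round $\theta_{t+n}$. This gives a journey through workers $i_0,\dots,i_n$ with a server on each of its $n$ legs. It starts no earlier than $\theta_t$, so it lies within the interval. Each leg is nonempty, because consecutive blocks have disjoint owners.

The journey cannot enter the line, since returning to an inner client would take $N+1$ rounds. It is therefore a walk in an acyclic digraph, and it repeats no vertex. Each server lies on at most two legs, so $n\le2s$. This proves the claim, and Lemma A.3 gives $\Lambda_s\ge cN/s$.

**Part (ii).** The algorithm with $J=0$ uses only reliable links, which gives the upper bound.

For the lower bound, cut time into windows of $N$ rounds. A worker is *exposed* in a window if the gate of one of its columns fires in that window. This has probability at most $N^2q$. Call a window *loud* if more than half of the workers are exposed, and *quiet* otherwise. Windows are loud independently, each with probability at most $2N^2q\le1/N$.

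Fix the realization. Build a chain of one-coordinate blocks by assigning, in order, $N$ blocks to each loud window and one block to each quiet window. Give every block $M/4$ workers as owners, disjoint from the owners of the previous block. For a quiet window, choose them among its unexposed workers, of which there are at least $M/2$.

We show by induction that no block is discovered before its window begins. This is clear for the first window. Suppose it holds for a given window.

- If the window is loud, it has $N$ blocks and $N$ rounds. Strict increase of $\theta_t$ places the next block's first discovery after the window.
- If the window is quiet, a journey within it from one of its owners reaches only column relays and line clients. It reaches no owner of the next block, so (★) gives the same conclusion.

The mean number of blocks per window is at most $2$. Almost surely, the first $n$ windows hold at most $3n$ blocks for all large $n$. Thus $\theta_T\ge N(T/3-1)$ for large $T$. The weight is $M/4\ge m/8$, so (5) gives $\Lambda\ge cN$. ∎

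## Appendix E. Proof of Theorem 4.12

**Upper bound.** Keep the token at the client of Proposition 4.10. Take $J=\lceil2\log m\rceil\le3\sqrt m$ and $\tau_\ell=\lceil2(H+P)J2^\ell\rceil$. Proposition 4.7 applies, and the bracket in (4) is $O((H+P)J^2)$.

**The constant term.** Let all clients own every block, with $n_t=1$. Then $\omega=m$ and $\theta_T\ge T$, so $\Lambda\ge c$. This bound also covers the cases below in which $W=0$.

**The computation term.** Order the clients so that $p_1\le\dots\le p_m$, and fix $n\le m$. Give each block $n$ coordinates, owned by the singletons $\{1\},\dots,\{n\}$. The weight is $\sqrt n$.

Call an interval blocked if at most half of these clients are active in it. For $W=\lfloor1/(4p_n)\rfloor$, this has probability at least $1/2$ by Markov's inequality. By (★), a blocked interval contains at most one $\theta_t$. Lemma A.3 gives $1/(mp_n)\le C\Lambda/\sqrt n$. Squaring and summing over $n$ yields $P\le C\Lambda\sqrt{\log m}$.

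**The term $H/\sqrt m$.** Let $\delta^+(i)$ be the $(\lfloor m/2\rfloor+1)$-th smallest value of $\delta(i,\cdot)$. Define $\delta^-(j)$ in the same way from $\delta(\cdot,j)$. Two strict majorities intersect, so

$$\delta(i,j)\le\delta^+(i)+\delta^-(j).\tag{6}$$

Let $V$ consist of the $n$ clients with the largest $\delta^+$, and let $\delta_n$ be the least of their values. Alternate between blocks owned by the singletons of $V$ and blocks owned by the singletons of $\mathcal M$. The weight is $\sqrt n$.

Call an interval blocked if at least $1/8$ of the pairs in $V\times\mathcal M$ are not joined by a journey within it. Take $W=\lfloor\delta_n/3\rfloor$. At least half of these pairs have $\delta(i,j)\ge\delta_n$. By (3), the expected fraction of unjoined pairs is at least $1/4$. So an interval of $W$ rounds is blocked with probability at least $1/8$.

If an interval contains four of the times $\theta_t$, it contains $\theta_t$ and $\theta_{t+2}$ for some block $t$ of the first type. Apply (★) twice. More than $15/16$ of all clients make a discovery in block $t+1$. Each of them is reached, within the interval, from more than $15/16$ of $V$. Since $(15/16)^2>7/8$, the interval is not blocked.

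Lemma A.3 with $\kappa=3$ gives $\delta_n\le Cm\Lambda/\sqrt n$. Averaging over $n$, the mean of $\delta^+$ is at most $C\sqrt m\,\Lambda$. The same argument with pairs in $\mathcal M\times V$ bounds the mean of $\delta^-$. By (6), $H\le C\sqrt m\,\Lambda$.

**The term $\hat p_{\min}H/\log m$.** Let $A$ and $B$ be disjoint nonempty sets of clients. Alternate one-coordinate blocks between them. By (★), an interval of at most $\operatorname{dist}(A,B)$ rounds contains at most two of the times $\theta_t$. Declare all such intervals blocked. Lemma A.3 then gives, for $\Gamma=C\Lambda\ge1$,

$$\min(|A|,|B|)\operatorname{dist}(A,B)\le\Gamma m.\tag{7}$$

Put $\nu=\lceil8\Gamma\rceil$ and $r_0=\nu(\lfloor\log m\rfloor+1)$. Call $i$ *central* if it reaches more than $m/2$ clients within distance $r_0$. We claim that fewer than $m/4$ clients are non-central.

Suppose not. Start with $A=\emptyset$, and repeat the following until at least $m/4$ clients have been deleted.

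1. Pick an undeleted non-central client $i$. Let $B(r)$ be the set of undeleted clients within distance $r$ from $i$, with distances measured in the original graph.
2. Choose $0\le r\le r_0-\nu$ with $|B(r+\nu)|\le2|B(r)|$. Such an $r$ exists, since otherwise $|B(r_0)|>m$.
3. Add $B(r)$ to $A$, and delete $B(r+\nu)$.

Each step deletes at most $m/2$ clients. At the end $|A|\ge m/8$, and at least $m/4$ clients remain. The distance from $A$ to the remaining clients exceeds $\nu$. This contradicts (7) and proves the claim.

By the claim and (7), at most $\Gamma m/u$ clients have distance at least $u\ge1$ to the central set. Their mean distance to that set, taken over all clients, is therefore at most $\Gamma(1+\ln m)$.

Define the medians $\operatorname{dist}^\pm$ as we defined $\delta^\pm$. The value $\operatorname{dist}^+(i)$ is at most $r_0$ plus the distance from $i$ to the central set, so its mean is $O(\Gamma\log m)$. Inequality (7) is preserved when all links are reversed, so the same holds for $\operatorname{dist}^-$. By the analogue of (6), the mean hop distance is $O(\Lambda\log m)$.

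Forwarding along a shortest path gives $\delta(i,j)\le\operatorname{dist}(i,j)/\hat p_{\min}$. Hence $\hat p_{\min}H\le C\Lambda\log m$. Combining the four lower bounds proves the theorem. ∎
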